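# Sharp Thresholds for Lasso Variable Selection in High Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional Bayesian optimization (BO) often uses the length scales of a Gaussian process to decide which variables matter. LassoBO estimates them from an $L_1$-penalized marginal likelihood. However, its analysis leaves open whether this non-convex estimator finds the important variables. We answer this question for the squared exponential kernel, with $n$ observations and a dimension $D$ that may be almost exponential in $n$. The penalty has a sharp threshold of order $n\log D$, whose constant we determine. At any fixed fraction of the threshold, asymptotically all the estimated importance goes to irrelevant variables. Just above it, the estimator selects exactly the variables visible to polynomials of degree $k$, where $(\log D)^k\ll n\ll(\log D)^{k+1}$. This determines its sample complexity for every continuous objective. For Gaussian process sample paths, a suitable penalty gives every stationary point the correct support once $n\gg\log D$. Finally, lowering the cap on the kernel amplitude gives the optimal $O(\log D)$ sample complexity, and a variant of LassoBO whose regret on sample paths depends on $D$ only through an additive $O(\log D)$ term.

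## 1 Introduction

Bayesian optimization fits a Gaussian process (GP) to evaluations of an expensive function and uses it to choose the next evaluation. In high dimensions, the GP usually has one length scale per variable. Fitting these by marginal likelihood is known as automatic relevance determination, or ARD (Neal, 1996). A variable whose fitted inverse length scale is small is treated as unimportant.

Several BO methods strengthen this effect with a sparsity prior. SAASBO (Eriksson and Jankowiak, 2021) uses a hierarchical shrinkage prior. LassoBO (Hoang et al., 2025) penalizes the sum of the inverse squared length scales and optimizes the acquisition function over the variables that remain. Its regret bound depends on the true importance of the discarded variables, but nothing is proved about which variables are discarded. With the default settings, its unconditional guarantee is of order $T^{1-1/(3(D-1))}$.

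Lasso theory does not fill this gap. The marginal likelihood is non-convex, so checking optimality conditions at the correct support says nothing about other minimizers. The kernel also contains interactions of every order among the irrelevant variables. The high-dimensional guarantees that we know of concern other procedures, such as posteriors over subsets of variables (Jiang and Tokdar, 2021).

In this paper, we determine what the Lasso marginal likelihood selects. Our main contributions are:

- A finite-sample condition under which no stationary point contains an irrelevant variable. It allows arbitrary responses and an arbitrary design on the important variables (Theorem 3.1).
- A sharp threshold for the penalty, with the exact support above it and the exact spurious mass below it (Theorem 4.2). Constant penalties, such as LassoBO's default, fail when $D\gg n$ (Theorem 4.3).
- The sample complexity $(\log D)^{k^*}$ of exact selection, for an explicit integer $k^*$ (Corollary 4.4). When $k^*=1$, local optimization suffices (Theorem 4.5).
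- A calibration that removes the exponent $k^*$ and works on the adaptively collected data of a BO run (Theorem 4.6).

## 2 Bayesian optimization with GP

We maximize a continuous function $f$ on the unit cube, which we center as $[-\frac12,\frac12]^D$. The function depends exactly on the variables in an unknown set $S$ of size $d\ge1$. These variables are *important*, and the others are *irrelevant*. We observe
$$y_t=f(\mathbf x_t)+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,1),$$
where the known noise variance has been scaled to one. The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(\mathbf x_t))$.

The surrogate is a zero-mean GP with the squared exponential (SE) kernel
$$k_{a,\rho}(\mathbf x,\mathbf x')=a\exp\Big\{-\frac12\sum_{j=1}^D\rho_j(x_j-x_j')^2\Big\}.$$
Here $a$ is the amplitude and the $\rho_j\ge0$ are the inverse squared length scales. Given $n$ observations $y\in\mathbb R^n$, we write $K$ for the kernel matrix and $\Sigma=K+I$.

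## 3 The Lasso Estimator and the Proposed Algorithm

Related work is discussed in Section 6 of the supplement. This section defines the estimator and builds an algorithm on its first guarantee.

### 3.1 Variable Importance

**The estimator.** LassoBO minimizes
$$U(a,\rho)=\underbrace{\tfrac12y^\top\Sigma^{-1}y}_{Q(a,\rho)}+\tfrac12\log\det\Sigma+\lambda\|\rho\|_1\qquad\text{over } a\in[0,A],\ \rho\in[0,\infty)^D. \tag{1}$$
Hoang et al. (2025) take $\lambda=10^{-3}$, and their prior on the amplitude makes the cap $A$ a constant.

We call $(a,\rho)$ *stationary* if $\partial U/\partial\rho_j\ge0$ for all $j$, with equality when $\rho_j>0$. Every local minimizer is stationary. We say that $\rho$ *selects* the variables in its support. LassoBO itself keeps the variables with $\rho_j>\|\rho\|_1/D$, which we call the *above-average rule*.

**Theorem 3.1 (No false discoveries).** *Let $y\ne0$ and the important coordinates of $\mathbf x_1,\dots,\mathbf x_n$ be arbitrary. Suppose the irrelevant coordinates are i.i.d. uniform and independent of them. Let $A\le n$, pick $\delta\in(0,1)$, and set*
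$$\ell=\log(D/\delta)+d\log(3dn),\qquad \Lambda=\lambda/|y|^2 .$$
*There is an absolute constant $C_0\ge2$ such that, with probability at least $1-\delta$, the following hold for all $\lambda$.*

*(a) If $\Lambda\ge C_0(1+A\ell)$, every global minimizer of (1) is supported in $S$.*

*(b) If $\Lambda\ge C_0P(1+A\ell)$ for an integer $P\ge1$ with $\Lambda^P\ge An$, every stationary point is supported in $S$.*

The proof is in Section 9. For constant $A$, the theorem asks for a penalty that grows faster than the sample size. Section 4 shows that this is necessary when $D\gg n$.

**The degree of a variable.** Such a penalty forces $\|\rho\|_1\to0$, so the GP behaves like a polynomial model. Write $\mathbb E_x$ for the uniform average over the cube, and set $\xi_{j,b}=x_j^b-\mathbb E_xx_j^b$ for $b\ge1$. For $j\in S$, define
$$k_j=\min\big\{b+|m|:\ \mathbb E_x[f\,\xi_{j,b}\,x^m]\ne0\big\},$$
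where $x^m$ ranges over monomials in the variables $S\setminus\{j\}$ and $|m|$ is the degree. This is the lowest degree at which the best polynomial approximation of $f$ uses $x_j$. It is finite because polynomials are dense. Set
$$S_k=\{j\in S:k_j\le k\},\qquad k^*=\max_{j\in S}k_j,\qquad v_k=1+\min_{\deg\pi\le k}\mathbb E_x(f-\pi)^2,$$
with $S_\infty=S$ and $v_\infty=1$.

For example, $\sum_{j\in S}x_j^2$ has $k^*=2$, and $\prod_{j\in S}x_j$ has $k^*=d$. An SE or Matérn sample path in the variables $S$ has $k^*=1$ almost surely, since each $\mathbb E_x[fx_j]$ is a non-degenerate Gaussian variable.

### 3.2 A Calibrated Search Space

Algorithm 1 uses (1) only to select variables. It gives the selected variables to a base optimizer $\mathcal B$, which sees only those coordinates and the responses. Unlike LassoBO, it never drops a variable, and it always imputes the other variables with fresh uniform values. Given an upper bound $\bar d\ge d$, it uses
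$$\ell_n=\log(8n^2D/\delta)+\bar d\log(3\bar dn),\qquad A_n=\frac1{\ell_n+\sqrt{n\ell_n}},\qquad\lambda_n=2C_0|y|^2. \tag{2}$$

> **Algorithm 1** Calibrated LassoBO
>
> Set $I_1=\emptyset$. For $n=1,2,\dots$:
>
> 1. Let $\mathcal B$ choose the coordinates of $\mathbf x_n$ in $I_n$. Draw the others uniformly at random.
> 2. Observe $y_n$.
> 3. Minimize (1) on all $n$ observations with the parameters (2), breaking ties lexicographically. Call the result $(\hat a,\hat\rho)$.
> 4. Set $I_{n+1}=I_n\cup\operatorname{supp}\hat\rho$. Restart $\mathcal B$ if $I_{n+1}\ne I_n$.

## 4 Theoretical Analysis

We first study the original estimator, whose cap is constant.

**Assumption 4.1.** The inputs are i.i.d. uniform. The cap $A>0$, the number $d$, and $f$ as a function of its important variables are fixed, while $n\to\infty$ and $D=D_n>d$.

We write $u\ll v$ for $u/v\to0$, and "w.h.p." for "with probability tending to one". If $D\ge n^6$, Results 4.2–4.5 also hold when selection is by the above-average rule. The proofs are in Sections 10 and 11.

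**Theorem 4.2 (Sharp threshold).** *Under Assumption 4.1, let $\log n\ll\log D$. Suppose that either $(\log D)^k\ll n\ll(\log D)^{k+1}$ for an integer $k\ge1$, or $\log D=n^{o(1)}$ and $k=\infty$. Set*
$$\lambda^*=\frac{A\,v_k}{12}\,n\log D,$$
*and let $\lambda=\gamma\lambda^*$ for a fixed $\gamma>0$.*

*(a) If $\gamma>1$, then w.h.p. every global minimizer selects exactly $S_k$.*

*(b) If $\gamma<1$, then in probability, uniformly over global minimizers,*
$$\frac{A\log D}{6}\sum_{j\notin S}\hat\rho_j\to\frac1{\sqrt\gamma}-1,\qquad \log D\sum_{j\in S}\hat\rho_j\to0 .$$
*In particular, w.h.p. every global minimizer selects an irrelevant variable.*

**Theorem 4.3 (Small penalties).** *Under Assumption 4.1, let $n\ll D$ and $\log D\ll n$. There is $c>0$ such that w.h.p., for all $\lambda\in[1/n,\ cn\log(D/n)]$, every global minimizer selects at least $cn/\log D$ irrelevant variables.*

Thus the log-determinant, which is often credited with the sparsity of ARD, does not prevent false discoveries when $D\gg n$. The penalty must do this, and a large enough penalty hides variables of high degree.

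**Corollary 4.4 (Sample complexity).** *Let Assumption 4.1 hold.*

*(a) If $n\gg(\log D)^{k^*}$ and $\lambda=Cn\log(Dn)$ for a large enough constant $C$, then w.h.p. every global minimizer selects exactly $S$.*

*(b) If $\log D\ll n\ll(\log D)^{k^*}$, then w.h.p. there is no $\lambda\ge1/n$ for which a global minimizer selects exactly $S$.*

Part (b) holds for all these penalties at once, so data-driven tuning cannot help. When $n\ll\log D$, no method can locate $S$. This follows from Fano's inequality, since each observation carries $O(1)$ nats about $S$.

The next theorem covers GP sample paths, the model assumed by Hoang et al. (2025).

**Theorem 4.5 (All stationary points).** *Under Assumption 4.1, let $k^*=1$, $\log D\ll n$ and $\lambda=n^{3/2}\sqrt{\log D}$. Fix $a_0\in(0,A]$. Then w.h.p. every stationary point with $a\ge a_0$ selects exactly $S$.*

We now turn to the calibration (2).

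**Theorem 4.6 (Optimal selection and regret).** *For every continuous $f$ there is a constant $C_f$, depending only on $f$ and $\bar d$, with the following properties. Pick $\delta\in(0,\frac12]$ and set $n_0=\lceil C_f\log(D/\delta)\rceil$.*

*(a) Given $n\ge n_0$ i.i.d. uniform inputs, with probability at least $1-\delta$, every global minimizer of (1) with the parameters (2) has support $S$.*

*(b) Suppose that, for each $j\in S$, the function $x_j\mapsto f(\mathbf x)$ is non-constant for every value of the other variables. Then, for any $\mathcal B$, with probability at least $1-\delta$, Algorithm 1 has $I_n\subseteq S$ for all $n$ and $I_n=S$ for all $n>n_0$. On this event, for all $T$,*
$$R_T\le2\|f\|_\infty n_0+R_T^{\mathcal B},$$
*where $R_T^{\mathcal B}$ is the regret of a fresh run of $\mathcal B$ on the $d$ important variables.*

SE sample paths satisfy the condition in (b) almost surely. Indeed, the differences of $f$ between $d+1$ fixed values of $x_j$ form a smooth, non-degenerate, $\mathbb R^d$-valued Gaussian field in $d-1$ variables. Such a field has no zeros (Adler and Taylor, 2007, Lemma 11.2.10). If $\mathcal B$ is GP-UCB with the correct kernel on $S$, then $R_T^{\mathcal B}=O(\sqrt T\log T)$ at any fixed confidence level (Iwazaki, 2025).

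**Computational Complexity.** One gradient of (1) costs $O(n^3+Dn^2)$ operations. Theorems 3.1(b) and 4.5 apply to the stationary points that gradient methods seek. The other results concern global minimizers, for which we claim no efficient algorithm.

## 5 Conclusion

The Lasso marginal likelihood can select variables exactly among almost exponentially many candidates, although it is non-convex. With a constant amplitude cap, the penalty must exceed an explicit multiple of $n\log D$, and exact selection needs $(\log D)^{k^*}$ observations. A smaller cap reduces this to $O(\log D)$ and gives a guarantee inside the optimization loop.

## References

Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.

Barthelmé, S., Amblard, P.-O., Tremblay, N., and Usevich, K. (2023). Gaussian process regression in the flat limit. *Annals of Statistics*.

Cai, J. (2026). Sparsity by default: The theory and practice of ARD in Gaussian process regression for variable selection. arXiv:2609.33550.

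Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.

Chen, B., Castro, R., and Krause, A. (2012). Joint optimization and variable selection of high-dimensional Gaussian processes. *ICML*.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics*.

Eriksson, D. and Jankowiak, M. (2021). High-dimensional Bayesian optimization with sparse axis-aligned subspaces. *UAI*.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.

Grandvalet, Y. (1998). Least absolute shrinkage is equivalent to quadratic penalization. *ICANN*.

Hoang, V. V., Tran, H. T., Gupta, S., and Nguyen, V. (2025). High dimensional Bayesian optimization using Lasso variable selection. *AISTATS*. arXiv:2504.01743.

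Hsu, D., Kakade, S., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*.

Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*. arXiv:2506.01393.

Jiang, S. and Tokdar, S. (2021). Variable selection consistency of Gaussian process regression. *Annals of Statistics*.

Jordan, M., Liu, K., and Ruan, F. (2021). On the self-penalization phenomenon in feature selection. Preprint.

Neal, R. (1996). *Bayesian Learning for Neural Networks*. Springer.

Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Ruan, F., Liu, K., and Jordan, M. (2021). Taming nonconvexity in kernel feature selection: Favorable properties of the Laplace kernel. Preprint.

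Tang, W.-T., Muthyala, M., and Paulson, J. (2026). Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics*.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*.

Wang, G., Donhauser, K., and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*.

Yi, G., Shi, J. Q., and Choi, T. (2011). Penalized Gaussian process regression and classification for high-dimensional nonlinear data. *Biometrics*.

# Supplementary Materials

## 6 Related work

**Likelihood-based methods.** Penalized ARD appears in Yi et al. (2011), and Cai (2026) surveys the subject. Qaqish et al. (2026) develop maximum likelihood asymptotics for the SE kernel in fixed dimension. Tang et al. (2026) study the consequences of the fact that the likelihood sees $\rho$ only through pairwise distances. Lemma 10.5 combines this fact with the general-position argument for the Lasso (Tibshirani, 2013).

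**Other selection methods.** Logarithmic dependence on $D$ is known for tests over subsets (Comminges and Dalalyan, 2012) and for specially designed queries before BO (Chen et al., 2012). Jiang and Tokdar (2021) prove consistency of a GP posterior with discrete inclusion variables. Theorem 4.6 shows that the marginal likelihood itself attains the logarithmic rate.

**Kernel feature selection.** The closest analyses are those of Ruan et al. (2021) and Jordan et al. (2021). They optimize a kernel ridge objective over variable weights and show that gradient methods discard irrelevant inputs. They argue through a population objective, which needs a ridge parameter much larger than the order $1/n$ imposed by (1) with constant $A$. The smaller cap in Theorem 4.6 moves toward their regime.

**Linear and polynomial models.** For a linear kernel, an $L_1$ penalty on the kernel weights is equivalent to the Lasso (Grandvalet, 1998). The scale $n\log D$ is accordingly the square of the usual Lasso penalty (Wainwright, 2009). Lemma 10.4 is a uniform-design version of a known bound on minimum $\ell_1$-norm interpolation (Wang et al., 2022). We prove it by truncated importance sampling, as in Chatterjee and Diaconis (2018). Polynomial limits of kernel regression are known for flat kernels (Barthelmé et al., 2023) and for $n$ polynomial in $D$ (Ghorbani et al., 2021).

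## 7 Notations

We identify a function with its vector of values at $\mathbf x_1,\dots,\mathbf x_n$. Products of such vectors are entrywise. In particular, $x_j\in\mathbb R^n$ is the $j$-th column of the design.

| Variable | Definition |
|---|---|
| $\lvert\cdot\rvert$, $\langle\cdot,\cdot\rangle$ | Euclidean norm and inner product |
| $\lVert\cdot\rVert_{a,\rho}$ | RKHS norm of $k_{a,\rho}$ |
| $\mathcal L$ | $Q+\frac12\log\det\Sigma$ |
| $\alpha$, $g$ | $\Sigma^{-1}y$, and the posterior mean, whose values are $K\alpha=y-\alpha$ |
| $s_j$ | $\frac12(\alpha x_j)^\top K(\alpha x_j)$ |
| $N$, $r$ | a set of variables, and $\sum_{j\in N}\rho_j$ |
| $\rho^0$ | $\rho$ with the entries in $N$ set to zero |
| $K_0,Q_0,\alpha_0,g_0$ | $K,Q,\alpha,g$ at $(a,\rho^0)$ |
| $\langle u,u'\rangle_0$, $\lvert u\rvert_0$ | $u^\top K_0u'$ and its seminorm |

## 8 Preliminaries

Let $e_\rho=\exp(-\frac12\sum_j\rho_jx_j^2)$ and $\Phi_\rho=\big(e_\rho\,\rho^{m/2}x^m/\sqrt{m!}\big)_m$. Then $k_{a,\rho}(\mathbf x,\mathbf x')=a\langle\Phi_\rho(\mathbf x),\Phi_\rho(\mathbf x')\rangle$, and
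$$\Big\|e_\rho\sum_mc_mx^m\Big\|_{a,\rho}^2=\sum_m\frac{c_m^2\,m!}{a\rho^m}. \tag{3}$$
The primal and dual forms of kernel ridge regression are
$$Q=\min_h\Big\{\tfrac12|y-h|^2+\tfrac12\|h\|_{a,\rho}^2\Big\}=\max_{u\in\mathbb R^n}\Big\{u^\top y-\tfrac12u^\top\Sigma u\Big\}, \tag{4}$$
with optimizers $g$ and $\alpha$. They hold for any kernel. Diagonalizing $K$ gives
$$|\alpha|^2\le2Q\le|y|^2,\qquad|g|\le|y|,\qquad\|g\|_{a,\rho}^2=\alpha^\top K\alpha\le|y|^2/4. \tag{5}$$
Expanding the exponential in the variables $N$ gives, for any $u\in\mathbb R^n$,
$$u^\top(K-K_0)u=\sum_{p\ge1}\frac{(-1)^p}{2^pp!}\sum_{j_1,\dots,j_p\in N}\rho_{j_1}\cdots\rho_{j_p}\sum\pm\langle ux^m,ux^{m'}\rangle_0 . \tag{6}$$
The innermost sum runs over the $4^p$ terms $\pm x^mx'^{\,m'}$ of $\prod_i(x_{j_i}-x_{j_i}')^2$. Each has $|m|+|m'|=2p$.

**Lemma 8.1 (Derivatives).**

*(i) We have $0\le\partial_{\rho_j}\log\det\Sigma\le An/4$. Hence $0\le\log\det\Sigma\le\log(1+An)+An\|\rho\|_1/4$.*

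*(ii) At a stationary point, $s_j\le\lambda+(|y|^2+An)/8$ for all $j$, and*
$$s_j\ge\lambda-|y|^2/8\quad\text{whenever }\rho_j>0. \tag{7}$$

*(iii) If $A=O(1)$ and $|y|^2=O(n)$, then $\mathcal L$ is $O(n^2)$-Lipschitz and $s_j$ is $O(n^3)$-Lipschitz in $(a,\rho)$, for the $\ell_1$ norm.*

*Proof.* With $X=\operatorname{diag}(x_j)$ we have $\partial_{\rho_j}K=XKX-\frac12(X^2K+KX^2)$. Therefore
$$\partial_{\rho_j}\log\det\Sigma=\operatorname{tr}(\Sigma^{-1}XKX)-\operatorname{tr}(\Sigma^{-1}KX^2)=\|\Sigma^{-1/2}X\Sigma^{1/2}\|_F^2-\operatorname{tr}X^2 .$$
The middle expression is at most $\operatorname{tr}(XKX)\le An/4$. The last is non-negative because $\|B\|_F^2\ge\operatorname{tr}B^2$ for every real square matrix $B$. This proves (i).

Next, $\partial_{\rho_j}Q=-s_j+\frac12\alpha^\top X^2g$, and the last term has absolute value at most $|y|^2/8$. With (i), this proves (ii).

For (iii), $K$ and its partial derivatives have operator norm $O(n)$, and $\partial\alpha=-\Sigma^{-1}(\partial K)\alpha$. ∎

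We call $\varphi=\langle w,\Phi_\rho\rangle$ a *unit function* if $|w|\le1$. Unit functions are bounded by 1. By (5), $g$ is a unit function multiplied by at most $\sqrt A\,|y|$.

**Lemma 8.2 (Polynomial approximation).** *On the cube, a unit function differs from its Taylor polynomial of degree $q$ at the origin by at most $(\|\rho\|_1/2)^{(q+1)/2}$. This polynomial uses only variables in $\operatorname{supp}\rho$.*

*Proof.* Fix $\mathbf x$ and let $z=\sum_j\rho_jx_j^2\le\|\rho\|_1/4$. Since $\langle\Phi_\rho(s\mathbf x),\Phi_\rho(s'\mathbf x)\rangle=e^{-z(s-s')^2/2}$, we have
$$|\partial_s^p\Phi_\rho(s\mathbf x)|^2=(2p-1)!!\,z^p\le(2z)^pp!.$$
Apply Taylor's formula to $s\mapsto\varphi(s\mathbf x)$ with $p=q+1$. ∎

## 9 Proof of Theorem 3.1

We bound the improvement in fit $Q_0-Q$ from both sides. Lemma 9.1 shows that at a stationary point, any set of variables must improve the fit in proportion to its penalty. Lemma 9.2 shows that irrelevant variables cannot do so.

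**Lemma 9.1 (Bounding the improvement from below).** *Let $N$ be any set of variables.*

*(a) At a global minimizer, $\|\rho\|_1\le1/(2\Lambda)$ and $Q_0-Q\ge\lambda r$.*

*(b) Let $\Lambda\ge2$, and let $P\ge1$ be an integer with $\Lambda^P\ge An$. At any point satisfying (7),*
$$\|\rho\|_1<P/\Lambda\qquad\text{and}\qquad Q_0-Q\ge r|y|^2(\Lambda/P-1/2).$$

*Proof.* (a) Compare the minimizer with $(0,0)$, where $U=|y|^2/2$. Then compare it with $(a,\rho^0)$, using that the log-determinant is non-decreasing in $\rho$.

(b) Let $G=\sum_{j\in N}\rho_jx_jx_j^\top$ and $E=\operatorname{diag}(e^{-G_{tt}/2})$, and write $\circ$ for the entrywise product. Then
$$K=\sum_{p\ge0}K^{(p)},\qquad K^{(p)}=\frac1{p!}E(K_0\circ G^{\circ p})E\succeq0 .$$
Put $w_p=\alpha^\top K^{(p)}\alpha\ge0$. Since $G_{tt}\le r/4$,
$$w_p\le|y|^2\operatorname{tr}K^{(p)}\le|y|^2An\,(r/4)^p/p!.$$
Since $G\circ K=\sum_ppK^{(p)}$, condition (7) gives
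$$\sum_ppw_p=2\sum_{j\in N}\rho_js_j\ge r|y|^2(2\Lambda-\tfrac14).$$
For any integer $P'\ge\max(P,\Lambda r)$,
$$\sum_{p>P'}pw_p\le|y|^2An\,\frac r4\sum_{p\ge P'}\frac{(r/4)^p}{p!}\le|y|^2An\,\frac r4\,\frac{e^{\Lambda r}}{(4\Lambda)^{P'}}\le\frac{r|y|^2}4 .$$
Combining the last two displays,
$$P'\sum_{p\ge1}w_p\ge r|y|^2(2\Lambda-\tfrac12). \tag{8}$$

Suppose that $\Lambda r\ge P$, and take $P'=\lceil\Lambda r\rceil\le2\Lambda r$. Since $\sum_pw_p\le|y|^2/4$, inequality (8) gives $2\Lambda-\frac12\le\Lambda/2$, which is false. So $r<P/\Lambda$ for every $N$, including the set of all variables. We may therefore take $P'=P$ in (8).

Let $Q^{(0)}$ be the value of (4) for the kernel matrix $K^{(0)}=EK_0E$. Using $\alpha$ in the dual form gives
$$Q^{(0)}\ge Q+\tfrac12\sum_{p\ge1}w_p.$$
In the primal form use $Eg_0$, whose norm for this kernel is $\|g_0\|_{a,\rho^0}$. Since $|(I-E)g_0|\le\min(1,r/8)|y|$, we get $Q^{(0)}\le Q_0+r|y|^2/4$. Together with (8), this proves the claim. ∎

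**Lemma 9.2 (Bounding the improvement from above).** *In the setting of Theorem 3.1, let $N=S^c$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $a\le A$ and $\|\rho\|_1\le1$,*
$$Q_0-Q\le r\big[\vartheta Q+C(1+rA\ell)|y|^2\big],\qquad \vartheta=\frac A6\Big(\sqrt{\log(D/\delta)}+C\sqrt{d\log(3dn)}\Big)^2. \tag{9}$$

*Proof.* Condition on $y$ and on the important coordinates. Let $\bar\alpha=\alpha_0/|\alpha_0|$, and let $M$ be the entrywise product of $\bar\alpha\bar\alpha^\top$ with the kernel matrix of $k_{1,\rho^0}$. Then $M\succeq0$, $\operatorname{tr}M=1$, and
$$|\alpha_0u|_0^2=a|\alpha_0|^2\,u^\top Mu\qquad\text{for all }u\in\mathbb R^n.$$

The matrix $M$ does not involve the irrelevant columns. It is a function of $(a,\rho_S)\in[0,n]\times[0,1]^d$. Since $|\partial\bar\alpha|\le\|\partial K_0\|_{\rm op}\le n^2$, its partial derivatives have entrywise $\ell_1$ norm $O(n^3)$. These matrices therefore have a net of radius 1 in that norm, of log-cardinality $O(d\log(3dn))$. Passing to the net changes $u^\top Mu$ by at most $\|u\|_\infty^2$.

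We use the following case of the inequality of Hsu et al. (2012). If $u$ has independent, centered, $\varsigma^2$-subgaussian entries, and $M\succeq0$ has trace one, then
$$\mathbb P\big(u^\top Mu>\varsigma^2(1+\sqrt{2z})^2\big)\le e^{-z}.$$
Apply it to $u=x_j$, for which $\varsigma^2=1/12$. Apply it also to $u=2^{|m|}(x^m-\mathbb E_xx^m)$, for which $\varsigma^2\le1$. There are at most $D^q$ monomials of degree $q$. A union bound over the net and the monomials shows that, with probability at least $1-\delta$,
$$|\alpha_0x_j|_0^2\le\vartheta|\alpha_0|^2,\qquad|\alpha_0x^m|_0\le C\,2^{-|m|}|y|\sqrt{1+A|m|\ell}$$
for all parameters, all $j\in N$ and all monomials in the variables $N$. In the second bound, the mean of $x^m$ contributes at most $2^{-|m|}|\alpha_0|_0\le2^{-|m|}|y|$.

Now take $u=\alpha_0$ in (6). The term $p=1$ equals
$$\sum_{j\in N}\rho_j\big(|\alpha_0x_j|_0^2-\langle\alpha_0x_j^2,g_0\rangle\big)\le r\vartheta|\alpha_0|^2+r|y|^2/4 .$$
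The terms $p\ge2$ sum to at most
$$C|y|^2\sum_{p\ge2}\frac{r^p(1+2pA\ell)}{2^pp!}\le Cr^2(1+A\ell)|y|^2.$$
Since $|\alpha_0|^2\le2Q_0$, we obtain
$$\alpha_0^\top\Sigma\alpha_0\le2Q_0(1+r\vartheta)+Cr(1+rA\ell)|y|^2 .$$
Insert $u=\alpha_0/(1+r\vartheta)$ in the dual form (4), use $\alpha_0^\top y=2Q_0$, and multiply by $1+r\vartheta$. This gives (9). ∎

*Proof of Theorem 3.1.* In both cases, Lemma 9.1 gives $\|\rho\|_1\le1$. With $N=S^c$, Lemma 9.2 then gives $Q_0-Q\le Cr(1+A\ell)|y|^2$. For large enough $C_0$, this contradicts Lemma 9.1 unless $r=0$. ∎

## 10 Proofs of Results 4.2–4.5

Assumption 4.1 holds throughout this section, so $|y|^2\asymp n$ w.h.p. Constants may depend on $f$ and $A$, and asymptotic notation is in probability. Lemmas 10.1–10.3 decide which important variables are selected. Lemmas 10.4 and 10.5 describe how irrelevant variables fit the data.

**Lemma 10.1 (Fluctuations).** *Let $\omega=\sqrt n\log^dn$. W.h.p. the following holds for all $j\in S$, $b\ge1$, $a\le A$, and all $\rho$ supported in $S\setminus\{j\}$ with $\|\rho\|_1\le1$. If $\varphi$ is a unit function, or a monomial of degree at most $\log n$ in the variables $S\setminus\{j\}$, then $|\langle g\varphi,\xi_{j,b}\rangle|\le Cb\,\omega$.*

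*Proof.* Let $q=\lceil10\log_2n\rceil$. Let $\Pi$ project $\mathbb R^n$ onto the polynomials of degree at most $2q$ in the variables $S\setminus\{j\}$. It has rank $O(\log^{d-1}n)$ and is independent of $\xi_{j,b}$, so $\mathbb E|\Pi\xi_{j,b}|^2=O(\log^{d-1}n)$. By Markov's inequality and a union bound, w.h.p. $|\Pi\xi_{j,b}|\le b\log^dn$ for all $j$ and $b$. By Lemma 8.2, $g\varphi$ is uniformly within $O(n^{-4})$ of such a polynomial. Finally, $|g\varphi|\le|y|$. ∎

**Lemma 10.2 (High degrees are missed).** *Let $j\in S$ have $k_j>k$, and let $\underline\lambda\gg n^{1+1/(k+1)}$. W.h.p., for all $\lambda\ge\underline\lambda$, every point that is supported in $S$ and satisfies (7) has $\rho_j=0$.*

*Proof.* Take $N=\{j\}$ and put $R=\|\rho\|_1$. Lemma 9.1(b) with $P=k+1$ gives $R\le Cn/\lambda\to0$ and $Q_0-Q\ge c\lambda r$. We claim that for every $b\ge1$,
$$R^{(b-1)/2}\,|\alpha_0x_j^b|_0\le Cb\,(\omega+nR^{k/2}). \tag{10}$$

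We have $|u|_0=\sqrt a\,\sup_\varphi\langle u,\varphi\rangle$, where $\varphi$ ranges over the unit functions for $\rho^0$. Write
$$\alpha_0x_j^b=(\mathbb E_xx_j^b)\,\alpha_0-g_0\,\xi_{j,b}+y\,\xi_{j,b}.$$
The first term contributes at most $|y|$, by (5). The second contributes at most $Cb\omega$, by Lemma 10.1. For the third, there are two cases.

- If $b>k$, it contributes $O(n)$, and $R^{(b-1)/2}\le R^{k/2}$.
- If $b\le k$, replace $\varphi$ by its Taylor polynomial $\pi$ of degree $k-b$. This costs $O(nR^{(k-b+1)/2})$. The polynomial $\pi$ is bounded by 2 on the cube, so its coefficients are bounded. For each of its monomials, $\langle y,\xi_{j,b}x^m\rangle$ is a sum of i.i.d. terms, which have mean zero because $k_j>k$. These finitely many sums are at most $\omega$ in absolute value w.h.p.

This proves (10).

By the dual form (4), $Q_0-Q\le\frac12\alpha_0^\top(K-K_0)\alpha_0$. Expand the right side by (6). An inner product with $m=0$ or $m'=0$ equals $\langle g_0,\alpha_0x_j^{2p}\rangle$, which is at most $|y|^2$ in absolute value. The others have exponents $b,b'\ge1$ with $b+b'=2p$, and $r^p\le rR^{(b-1)/2}R^{(b'-1)/2}$. By (10),
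$$Q_0-Q\le Cr(\omega^2+n^2R^k)\sum_{p\ge1}\frac{2^pp^2}{p!}=r\cdot o(\lambda).$$
Hence $r=0$. ∎

**Lemma 10.3 (Low degrees are found).** *Let $k_j\le k<\infty$ and $n\ll\lambda\ll n^{1+1/k}$. W.h.p. every global minimizer supported in $S$ has $\hat\rho_j>n^{-4}$.*

*Proof.* Otherwise, setting $\hat\rho_j$ to zero gives a point $(a,\rho)$ with $U(a,\rho)\le\min U+o(1)$, by Lemma 8.1(iii). By Lemma 9.1(a), $\|\rho\|_1\to0$. Let $g$ be the posterior mean at this point.

Choose $\pi=c\,\xi_{j,b}x^m$ of degree at most $k$ with $\mathbb E_x[f\pi]=\mathbb E_x\pi^2>0$. Choose $\tau$ with $n^{-1/k}\ll\tau\ll n/\lambda$, and set
$$\rho'=\rho+\tau\mathbf 1_S,\qquad h=e_{\tau\mathbf 1_S}\,g+e_{\rho'}\,\pi .$$
By (3), $\|h\|_{A,\rho'}\le\|g\|_{a,\rho}+O(\tau^{-k/2})$. So the squared norm grows by at most $o(n)$. Also $|h-g-\pi|=o(\sqrt n)$, and Lemma 10.1 gives $\langle g,\pi\rangle=o(n)$. Therefore
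$$|y-h|^2=|y-g|^2-n\,\mathbb E_x\pi^2+o(n).$$
The extra penalty and the log-determinant at $(A,\rho')$ are both $o(n)$. Thus $U(A,\rho')\le\min U-cn$, a contradiction. ∎

**Lemma 10.4 (Fitting with irrelevant variables).** *Let $L=\log(D/n)$ satisfy $1\ll L\ll n$. Fix a polynomial $\pi$ of degree at most $q$ in the variables $S$, where $L^q\ll n$. Put $v=1+\mathbb E_x(f-\pi)^2$ and $\lambda=\gamma AvnL/12$ for a fixed $\gamma>0$. Then*
$$\min U\le\frac{nv}2H(\gamma)+o(n),\qquad H(\gamma)=1-(1-\sqrt\gamma)_+^2 .$$

*Proof.* Condition on $z=y-\pi$, which is independent of the irrelevant columns. W.h.p. $|z|^2=(v+o(1))n$ and $\sum_tz_t^6=O(n)$. Fix $\eta\in(0,1)$. We first construct weights $\beta_j\ge0$, for $j\notin S$, with
$$\Big|z-\sum_{j\notin S}\beta_jx_j\Big|=o(\sqrt n),\qquad\|\beta\|_1\le(1+o(1))\,|z|\sqrt{\frac6{(1-\eta)L}}. \tag{11}$$

Let $\chi$ be the log moment generating function of the uniform law on $[-\frac12,\frac12]$. For all real $s$,
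$$\chi(s)=s^2/24+O(s^4),\qquad\chi'(s)=s/12+O(|s|^3),\qquad\chi''(s)\le1/4 .$$
Set $\theta=\sqrt{24(1-\eta)L}/|z|$, which tends to zero, and
$$W_j=\exp\Big(\theta\langle z,x_j\rangle-\sum_t\chi(\theta z_t)\Big).$$

Let $\tilde{\mathbb P}$ be the law of $x_j$ tilted by the density $W_j$. Under it, $x_j$ has independent entries and a mean $\mu$ with $|\mu-\theta z/12|=o(\theta\sqrt n)$. Moreover, $\log W_j$ has mean $(1-\eta+o(1))L$ and variance $O(L)$. So the event $B_j=\{W_j>D/n\}$ has $\tilde{\mathbb P}(B_j)=o(1)$. The tilted covariance is at most $I$, so
$$|\tilde{\mathbb E}[x_j1_{B_j}]|\le\tilde{\mathbb P}(B_j)|\mu|+1.$$
Define
$$\beta_j=\frac{12\,W_j1_{B_j^c}}{\theta(D-d)} .$$
Since $1/\theta=o(\sqrt n)$, the mean of $\sum_j\beta_jx_j$ is within $o(\sqrt n)$ of $z$. Since $\mathbb E[W_j^21_{B_j^c}]\le D/n$ and $|x_j|^2\le n$, its total variance is $O(\theta^{-2})=o(n)$. Similarly, $\|\beta\|_1$ has mean at most $12/\theta$ and variance $O(\theta^{-2}/n)$. This proves (11).

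Now let $\kappa=(1-\sqrt\gamma)_+$. Set $\rho_j=\kappa\beta_j/\sqrt{2A\lambda}$ for $j\notin S$. Set $\rho_j=\tau$ for $j\in S$, where $\tau\ll1/L$ and $\tau^{-q}\ll n$. Then $\|\rho\|_1=O(1/L)$. Hence $e_\rho=1+o(1)$ uniformly, and the log-determinant is $o(n)$. Using $h=e_\rho(\pi+\kappa\sum_j\beta_jx_j)$ in (3) and (4) gives
$$U(A,\rho)\le\frac{(1-\kappa)^2}2|z|^2+\kappa\|\beta\|_1\sqrt{\frac{2\lambda}A}+o(n)\le\frac{nv}2\Big[(1-\kappa)^2+2\kappa\sqrt{\frac\gamma{1-\eta}}\,\Big]+o(n).$$
Letting $\eta\to0$ completes the proof. ∎

**Lemma 10.5 (Support size).** *Almost surely, for all $\lambda>0$, every stationary point has at most $\binom n2$ non-zero $\rho_j$. Hence the entries rejected by the above-average rule sum to at most $n^2\|\rho\|_1/D$.*

*Proof.* Let $\Delta_j\in\mathbb R^{\binom n2}$ list the squared differences between the entries of $x_j$. Then $\partial_{\rho_j}\mathcal L=\langle w,\Delta_j\rangle$ for a vector $w$ that does not depend on $j$. So all $\Delta_j$ with $\rho_j>0$ lie on the hyperplane $\langle w,\cdot\rangle=-\lambda$.

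The squared differences and the constant 1 are linearly independent polynomials. Hence the law of $\Delta_j$ gives zero mass to every affine hyperplane. By independence, any $\binom n2+1$ of the $\Delta_j$ are affinely independent almost surely. ∎

*Proof of Theorem 4.2.* Put $V=nv_k/2$. Here $L\sim\log D$. Apply Lemma 10.4 to the best polynomial of degree $k$. If $k=\infty$, apply it to polynomials of arbitrarily large fixed degree. This gives
$$\min U\le VH(\gamma)+o(n). \tag{12}$$

Consider a global minimizer, and let $N=S^c$. Lemma 9.1(a) gives $\|\hat\rho\|_1=O(1/\log D)$. Apply Lemma 9.2 with $\delta=1/n$. Then $\vartheta\sim A\log D/6$, so $\vartheta V\sim\lambda^*$, and
$$\lambda r\le Q_0-Q\le r\,[\vartheta Q+O(n)]. \tag{13}$$

(a) By (12), $Q\le V+o(n)$. So (13) gives $\gamma\lambda^*r\le(1+o(1))\lambda^*r$, which forces $r=0$. Lemma 10.2 excludes the variables in $S\setminus S_k$. Lemma 10.3, applied with degree $\min(k,k^*)$, gives $\hat\rho_j>n^{-4}$ on $S_k$. These entries are above average when $D\ge n^6$.

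(b) We first show that $Q_0\ge V-o(n)$. Recall that $Q_0\ge\frac12|y-g_0|^2$.

- If $k<\infty$, Lemma 8.2 puts $g_0$ uniformly within $O(\sqrt n\,(\log D)^{-(k+1)/2})=o(1)$ of a polynomial of degree $k$ in the variables $S$. By the law of large numbers, the least-squares error over these polynomials is $nv_k+o(n)$.
- If $k=\infty$, then $g_0$ is uniformly within $o(1)$ of a polynomial of degree $O(\log n)$ in the variables $S$. These polynomials and $f$ span a subspace of dimension $o(n)$ that is independent of the noise. The squared distance from $y$ to this subspace is $n+o(n)$.

Let $s=\vartheta r$, which is $O(1)$. By (13), $(1+s)Q\ge V-o(n)$. With (12), this gives
$$V\Big(\frac1{1+s}+\gamma s\Big)+\lambda\sum_{j\in S}\hat\rho_j\le V(2\sqrt\gamma-\gamma)+o(n).$$
The function $1/(1+s)+\gamma s$ is strictly convex, with minimum $2\sqrt\gamma-\gamma$ at $s=\gamma^{-1/2}-1$. Both limits follow. By Lemma 10.5, some irrelevant entry is also above average. ∎

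*Proof of Theorem 4.3.* Apply Lemma 10.4 with $\pi=0$ and a small $\gamma$. Since $\min U$ is non-decreasing in $\lambda$, w.h.p. $\min U\le n/8$ for all $\lambda\le cnL$. For $\lambda\ge1/n$, every global minimizer then has $\mathcal L\le n/8$ and $\|\hat\rho\|_1\le n^2$.

Fix the design and a parameter $(a,\rho)$. The quantity $\exp(|\epsilon|^2/2-\mathcal L)$ is the ratio of the $\mathcal N(0,\Sigma)$ density to the true density of $y$, so it has mean one. By Markov's inequality,
$$\mathbb P\big(\mathcal L\le|\epsilon|^2/2-n/4\big)\le e^{-n/4}.$$

Consider the parameters whose entries are multiples of $n^{-3}$, with $\rho_j\le n^2$ and at most $m_0=\lfloor c'n/\log D\rfloor$ non-zero $\rho_j$. For small $c'$, there are at most $e^{n/8}$ of them. Hence w.h.p. they all have $\mathcal L\ge n/5$.

By Lemma 8.1(iii), no global minimizer is within $n^{-2}$ in $\ell_1$ of an $m_0$-sparse vector. Its support therefore has more than $m_0$ elements. If $D\ge n^6$, Lemma 10.5 gives the same conclusion for the above-average rule. At most $d$ of these variables are important, and $m_0\to\infty$. ∎

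*Proof of Corollary 4.4.* Part (a) follows from Theorem 3.1(a) with $\delta=1/n$ and Lemma 10.3 with $k=k^*$.

In part (b), $D$ is superpolynomial in $n$. So Theorem 4.3 covers $1/n\le\lambda\le cn\log D$ for a small $c$. Larger penalties satisfy $\lambda\gg n^{1+1/k^*}$. By Lemma 10.2 with $k=k^*-1$, a minimizer supported in $S$ then misses a variable.

Finally, suppose that the above-average rule returns $S$ for such a penalty. By Lemma 10.5, the irrelevant entries sum to at most $n^{-4}$. By Lemma 8.1(iii), setting them to zero gives a point that satisfies (7) with $\lambda-1$ in place of $\lambda$. This again contradicts Lemma 10.2. ∎

*Proof of Theorem 4.5.* Take $\delta=1/n$ and $P=3$. Since $\Lambda\asymp\sqrt{n\log D}\gg\ell$, Theorem 3.1(b) applies. So w.h.p. every stationary point is supported in $S$, and $\|\rho\|_1\to0$ by Lemma 9.1(b).

Suppose that $\rho_j\le n^{-4}$ for some $j\in S$. Setting it to zero changes $s_j$ by $o(1)$. At the new point, $e_\rho$ is a unit function, so Lemma 10.1 gives
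$$2s_j\ge a\,\langle y-g,\ x_je_\rho\rangle^2=a\big(n\,\mathbb E_x[fx_j]+o(n)\big)^2 .$$
This is of order $n^2\gg\lambda$, which contradicts Lemma 8.1(ii). Thus $\rho_j>n^{-4}$ on $S$, which suffices for both selection rules. ∎

## 11 Proof of Theorem 4.6

**No false discoveries.** We have $A_n\ell_n\le1$, so Theorem 3.1(a) applies to the parameters (2) with failure probability $\delta/(8n^2)$. This handles part (a).

For part (b), consider an auxiliary run of Algorithm 1 with the same randomness, in which $\rho$ is restricted to be supported in $S$. In that run, the irrelevant coordinates are i.i.d. uniform and independent of the responses and the important coordinates. Apply Theorem 3.1(a) to it for every $n$. With probability at least $1-\delta/4$, the restricted and unrestricted problems have the same minimizers in every round. By induction, the two runs then coincide. It remains to analyze the auxiliary run.

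**Concentration.** Fix $n\ge\ell_n$ and $j\in S$. Let $\bar f_j$ and $\sigma_j^2$ be the mean and variance of $f$ over a uniform $x_j$, as functions of the other variables. There is $\nu=\nu(f)>0$ such that
$$\sum_{t\le n}\sigma_j^2(\mathbf x_t)\ge\nu n\qquad\text{for all }j\in S.$$
In (b), this always holds, by compactness. In (a), it holds with probability at least $1-\delta/4$ for $n\ge n_0$, by Hoeffding's inequality.

Let $\zeta_t=f(\mathbf x_t)-\bar f_j(\mathbf x_t)$ if coordinate $j$ is drawn uniformly in round $t$, and $\zeta_t=0$ otherwise. Put $u=\epsilon+\zeta$. Given the past and the other coordinates of $\mathbf x_t$, the variable $u_t$ is centered and subgaussian. By Azuma's inequality, a chi-square tail bound and a union bound, the following hold for all $j\in S$ with probability at least $1-\delta/2$:

- $|\epsilon|^2\le Cn$.
- $|\langle u,\bar f_j\rangle|$, $|\langle\epsilon,\zeta\rangle|$, and the deviation of $|\zeta|^2$ from the sum of the conditional means of $\zeta_t^2$ are at most $C\sqrt{n\ell_n}$.
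- $2^{|m|}|\langle u,x^m\rangle|\le C\sqrt{(1+|m|)n\ell_n}$ for every monomial in the variables $S\setminus\{j\}$.

**Lower bound when $j$ is missed.** Suppose that $j$ has not been selected after $n$ observations. Then $x_j$ was drawn uniformly in every round, so $y=\bar f_j+u$. The minimizer is supported in $S\setminus\{j\}$ and has $\|\hat\rho\|_1\le1$. Apply (6) with $N=S\setminus\{j\}$, so that $K_0=\hat a\mathbf 1\mathbf 1^\top$. This gives
$$u^\top Ku\le CA_nn\ell_n\le C\sqrt{n\ell_n}.$$
By the dual form (4),
$$\min U\ge\tfrac12|u|^2+\langle u,\bar f_j\rangle-\tfrac12u^\top Ku\ge\tfrac12|\epsilon|^2+\tfrac12\nu n-C\sqrt{n\ell_n}. \tag{14}$$

**Upper bound.** Fix $\eta\in(0,1)$ and a polynomial $\pi$ in the variables $S$ with $\|f-\pi\|_\infty\le\eta$. Take $a=A_n$, $\rho=\eta\mathbf 1_S/d$ and $h=e_\rho\pi$. Then $\|f-h\|_\infty\le C\eta$, and the penalty is at most $C\eta n$. Also $\|h\|_{a,\rho}^2\le C_\eta/A_n$ and $\log\det\Sigma\le A_nn$. Hence
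$$\min U\le\tfrac12|\epsilon|^2+C\eta n+C_\eta\sqrt{n\ell_n}. \tag{15}$$

Choose $\eta$ so that $C\eta\le\nu/4$. Then (14) and (15) are incompatible once $n/\ell_n$ exceeds a constant depending on $f$. This holds for all $n\ge n_0$ when $C_f$ is large enough. Part (a) follows, and the selection claim in (b) follows by taking $n=n_0$.

At most $n_0$ rounds precede the last restart of $\mathcal B$, and each has regret at most $2\|f\|_\infty$. After that restart, $\mathcal B$ runs on $f$ itself with fresh noise. ∎

## 12 Limitation

The results assume the SE kernel, a known noise variance, and irrelevant variables that have no effect and are sampled independently. Apart from Theorem 3.1, the constants depend on $f$ and may grow quickly with $d$. The sharp constant in Theorem 4.2 requires superpolynomial $D$.

The negative results concern the support and the above-average rule. They do not exclude other ways of thresholding or ranking $\hat\rho$. They also need $D\gg n$, so they do not conflict with the experiments of Hoang et al. (2025), in which $D$ and $n$ are comparable.
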